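# Dimension dependence of the weak error for diffusion models and optimal query complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

De Bortoli, Elie, Kazeykina, Ren and Zhang measure the error of a diffusion model through a smooth test function, and obtain a statistical error free of the dimension. We ask whether this relaxation can also make the number of score evaluations dimension-free, for any sampler. Let the data lie in $[-1,1]^d$, let the score be known to accuracy $\epsilon=d^{-\beta}$ in $L^2$, and test a single known function $\varphi$ of the first coordinate. We show that the optimal number of evaluations is
$$d^{(1/2-\beta/k)_++o(1)},$$
where $k$ is the least degree of a polynomial that approximates $\varphi$ within the required tolerance. The lower bound holds for all adaptive samplers and all $\beta>0$. The matching upper bound holds for $\beta\ge 2k/(k+4)$, and in particular for $\beta\ge2$. Thus one smooth statistic of one coordinate can cost almost as much as a full sample. We also show that the cost diverges with $d$ for Gaussian data and score estimates with a bounded Lipschitz constant.

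## 1 Introduction

A score-based generative model turns Gaussian noise into a sample by repeatedly evaluating a learned approximation of the score. Its cost is the number of evaluations. When the output is judged in total variation, the worst-case cost is now known to be about $\sqrt d$ for sufficiently accurate scores (Xun and Price, 2026; Chen et al., 2026; Wang and Zhang, 2026).

De Bortoli et al. (2025) propose a weaker criterion: fix a smooth test functional and compare its values on the generated and the true distributions. Their squared statistical error is $O(1/N)$ for $N$ training points, in every dimension. Their discretisation error, however, is multiplied by a relative Fisher information and by an exponential of the Lipschitz constant of the score estimate. Both can grow with $d$. One may hope that a better analysis, scheduler or sampler removes this dependence.

The known lower bounds do not decide the question. The hard distribution of Xun and Price is the empirical measure of a large random codebook. By the $O(1/N)$ estimate just mentioned, a fixed test function has nearly the same mean under the codebook as under the known law that generated it. In the weak sense, this instance requires no evaluations.

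Our main contribution is to determine the cost of the weak criterion for test functions of one coordinate. The cost is governed by polynomial approximation: access to the $k$-th moment takes about $\sqrt d\,\epsilon^{1/k}$ evaluations.

We first prove that, with fewer evaluations, no sampler can distinguish two marginals that share $k-1$ moments. We then construct a sampler that recovers $k$ moments at this cost. As an application, we find the order of the best weak error over test functions with two bounded derivatives. For polynomially accurate scores, this error stays bounded away from zero unless the budget is at least $d^{1/2-o(1)}$.

## 2 Background

We use the forward process $dX_t=-X_t\,dt+dW_t$ with $X=X_0\sim m_0$, and write $m_t=\mathrm{Law}(X_t)$. Set
$$\sigma_t^2=\frac{1-e^{-2t}}2,\qquad s=\frac{e^{-t}}{\sigma_t},\qquad z=\frac{x}{\sigma_t}.$$
Then $\sigma_t^{-2}=2+s^2$ and $|dt|=2\sigma_t^2\,ds/s$. The law of $X_t/\sigma_t$ is $\mu_s:=\mathrm{Law}(sX+Z)$, with $Z$ standard Gaussian.

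Let $\pi_{s,z}$ be the law of $X$ given $sX+Z=z$, with mean $M_s(z)$ and covariance $\Sigma_s(z)$. Tweedie's formula reads $\nabla\log m_t(x)=(sM_s(z)-z)/\sigma_t$. We write a score estimate in the same form, $S_t(x)=(s\widehat M_s(z)-z)/\sigma_t$, so that
$$\int|S_t-\nabla\log m_t|^2\,dm_t=s^2(2+s^2)\int|\widehat M_s-M_s|^2\,d\mu_s. \tag{1}$$

For bounded $X$, the probability flow $\dot z=M_s(z)$ transports the family $(\mu_s)$, and
$$\nabla M_s=s\Sigma_s,\qquad \frac{d}{ds}\int\operatorname{tr}\Sigma_s\,d\mu_s=-2s\int\|\Sigma_s\|_F^2\,d\mu_s. \tag{2}$$
The second formula is the covariance identity of stochastic localisation; see Benton et al. (2024).

## 3 Main results

### 3.1 Lower bound

**Assumption 3.1.** The estimate $S$ is *$\epsilon$-accurate*: $\int|S_t-\nabla\log m_t|^2dm_t\le\epsilon^2$ for all $t>0$.

A *sampler with $Q\ge1$ queries* is a randomised algorithm that evaluates $S$ at no more than $Q$ adaptively chosen pairs $(t,x)$ and returns a point $\widehat X$. It knows $d$, $\epsilon$ and the test function, and its computation is unrestricted.

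Below, the subscript $1$ denotes the first coordinate. For bounded continuous $\varphi:\mathbb R\to\mathbb R$, the *weak error* of a sampler is the supremum of
$$\Big|\mathbb E\,\varphi(\widehat X_1)-\int\varphi(x_1)\,m_0(dx)\Big|$$
over all $m_0$ on $[-1,1]^d$ and all $\epsilon$-accurate $S$. Define
$$\mathcal E_k(\varphi):=\min_{\deg P\le k}\ \max_{[-1,1]}|\varphi-P|.$$

**Theorem 3.2 (Lower bound for all samplers).** Let $d\ge2$, $0<\epsilon\le1/2$ and $k\ge1$. Let $\nu_0,\nu_1$ be laws on $[-1,1]$ whose moments agree up to order $k-1$. For every sampler with $Q$ queries, there are a law $\omega$ on $\{\pm1\}^{d-1}$ and $\epsilon$-accurate estimates for $\nu_0\otimes\omega$ and $\nu_1\otimes\omega$ on which the two output laws are within total variation distance
$$\mathsf d:=\frac{CQ\sqrt{\log(d/\epsilon)}}{\sqrt d\;\epsilon^{1/k}}.$$
Here $C$ is absolute. Consequently, the weak error is at least $\mathcal E_{k-1}(\varphi)-\|\varphi\|_\infty\,\mathsf d$.

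**Remark 3.3.** The estimates we construct also satisfy the integrated condition
$$\int_0^\infty\!\!\int|S_t-\nabla\log m_t|^2\,dm_t\,dt\le\epsilon^2, \tag{3}$$
and $S_t$ is Lipschitz with constant $\sigma_t^{-2}+5de^{-2t}\sigma_t^{-4}$. These are the accuracy condition and the order of the Lipschitz constant used in Assumption 3.2 and Remark 3.3 of de Bortoli et al. (2025).

### 3.2 Matching sampler and optimal query complexity

**Theorem 3.4 (Upper bound).** Fix $k\ge1$, $\beta\ge 2k/(k+4)$ and $\gamma>0$, and let $\epsilon=d^{-\beta}$. As $d\to\infty$, each of the following can be achieved with $d^{(1/2-\beta/k)_++\gamma}$ queries:

1. an output $\widehat X_1\in[-1,1]$ whose first $k$ moments are those of the first marginal of $m_0$ up to $o(1)$, uniformly in $m_0$ and $S$;
2. weak error at most $\mathcal E_k(\varphi)+o(1)$ for a given $\varphi$.

If $\beta>k/2$, then $k$ queries suffice.

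**Corollary 3.5.** Suppose that $\mathcal E_k(\varphi)<\eta<\mathcal E_{k-1}(\varphi)$ and $\epsilon=d^{-\beta}$. Let $Q^*$ be the least number of queries that gives weak error at most $\eta$. Then $Q^*$ is bounded for large $d$ if $\beta>k/2$, and grows at least polynomially if $\beta<k/2$. For $\beta\ge2k/(k+4)$,
$$Q^*=d^{(1/2-\beta/k)_++o(1)}.$$

**Corollary 3.6.** Fix $\beta\ge2$ and $0<\alpha<1/2$, and let $\epsilon=d^{-\beta}$. Consider the largest weak error over all $\varphi$ with $\|\varphi\|_\infty,\|\varphi'\|_\infty,\|\varphi''\|_\infty\le1$. For large $d$, its infimum over samplers with $d^\alpha$ queries lies between two positive absolute multiples of
$$\Big(\frac{1-2\alpha}{\beta}\Big)^2.$$

## 4 Analog for Gaussian data and a bounded Lipschitz constant

The Lipschitz constant in Remark 3.3 grows with $d$. The next example shows that bounding it does not restore a dimension-free cost. The data are Gaussian, and the sampler cannot detect the sign of the mean.

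**Proposition 4.1.** Fix $\epsilon\in(0,1)$. Let $d\to\infty$, and consider a sampler with $Q\le c\log d/\log\log d$ queries, where $c>0$ is a small absolute constant. There are $\vartheta\in[0,1]$ and estimates for
$$m_0^\pm=\mathcal N(\pm1,\tfrac12)\otimes\mathcal N\big(0,(\tfrac12+\vartheta)I_{d-1}\big)$$
that are $\epsilon$-accurate, satisfy (3) and are $30$-Lipschitz, on which the two output laws differ by $o(1)$ in total variation.

*Proof.* Put $n=d-1$, $B=\log d$ and $\vartheta_j=2^{-j}\lfloor2^j\vartheta\rfloor$. Let $\chi$ be $1/B$-Lipschitz, equal to $1$ on $[-B,B]$ and to $0$ outside $[-2B,2B]$. Define
$$\chi_j(u)=\chi\big(2^j(u-\vartheta_j)\big),\qquad \Theta(u)=\sum_{j\ge0}\chi_j(u)(\vartheta_{j+1}-\vartheta_j)\in[0,1].$$
We have $\chi_j=1$ when $2^j|u-\vartheta|\le B-1$, and $\chi_j=0$ when $2^j|u-\vartheta|\ge2B+1$. Hence $|\Theta(u)-\vartheta|\le|u-\vartheta|/(B-1)$. At most two terms vary near any $u\ne\vartheta$, so $\Theta$ is $1/B$-Lipschitz.

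For $x=(x_1,y)$, put $a=e^{-2t}$ and $u=(|y|^2/n-\frac12)/a$. With $J=\lfloor\frac14\log_2d\rfloor$, set
$$S_t^\pm(x)=\Big(-2x_1\pm2e^{-t}\chi_J(u)\mathbf 1_{\{e^{-t}\ge\epsilon/4\}},\ \ -\frac{y}{\frac12+a\Theta(u)}\Big).$$
The functions $\Theta(u)$ and $\chi_J(u)$ vary only where $|y|^2\le3Bn$. The second block is therefore $26$-Lipschitz, and the first is $(2+o(1))$-Lipschitz.

Since $\mathbb E[|y|^2a^2(u-\vartheta)^2]\le C$, the mean square error of the second block is at most $C\min(B^{-2},na^2)$. Both this quantity and its time integral are $o(1)$. The mean square error of the first block is $4e^{-2t}$ when $e^{-t}<\epsilon/4$. At the remaining times it is $o(1)$, by Chebyshev's inequality for $u$. This proves both accuracy conditions.

Now draw $\vartheta$ uniformly and let $g=\lceil3\log_2B\rceil$. Consider a modified run in which the $i$-th answer omits the $\pm$ term and keeps only the indices $j<ig$ in $\Theta$. Its $i$-th query depends on $\vartheta$ only through $\vartheta_{(i-1)g}$. Thus this query has $|u-\vartheta|\ge(2B+1)2^{-ig}$, except with probability $(4B+2)2^{-g}$.

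For small $c$ we have $Qg\le J$. Both true runs then coincide with the modified run, except with probability $Q(4B+2)/B^3=o(1)$. Averaging gives the required $\vartheta$. $\square$

## 5 Discussion on the exponent

Two scales explain the quantity $\sqrt d\,\epsilon^{1/k}$. The $k$-th moment of a coordinate enters the score at order $s^k$, so it is hidden by the score error until $s\approx\epsilon^{1/k}$. Beyond that level, an $L^2$ guarantee protects only the points that are typical for all $d$ coordinates. Finding such a point at level $s$ can take $s\sqrt d$ queries.

The case $k=1$ is already informative. At fixed score accuracy, estimating the mean of one bounded coordinate requires $\Omega(\sqrt{d/\log d})$ queries.

At the other extreme, take $k=\lceil\log(1/\epsilon)\rceil$ and $\varphi(x)=\cos(\pi kx)$, for which $\mathcal E_{k-1}(\varphi)=1$ by equioscillation. Weak error $1/2$ then requires $\Omega(\sqrt{d/\log(d/\epsilon)})$ queries. This is the order obtained by Xun and Price for the whole distribution.

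## 6 Related works

**Query lower bounds.** Xun and Price (2026) introduced the random codebook of hidden size, whose score is informative only in a narrow window of noise levels. We use their construction for the last $d-1$ coordinates. Our addition is to make access to the first coordinate conditional on solving their problem, and to place the window where moment matching still conceals that coordinate. Chen et al. (2026) prove an accuracy-dependent bound, Kou and Wang (2026) treat parallel queries, and Chewi et al. (2023) treat log-concave sampling with exact gradients. These results concern the full output law. To our knowledge, they give no lower bound for a fixed test function.

**Query upper bounds.** Chen et al. (2026) and Wang and Zhang (2026) obtain samplers with about $\sqrt d$ queries. We need a count that scales with the radius of the signal, and prove it in Proposition 8.1. We claim no novelty for its exponent. The idea of following the probability flow with steps adapted to $\|\Sigma_s\|_F$, and of counting them through (2), is due to Chen et al. Related regularity estimates appear in Gatmiry et al. (2026) and Gao and Jiao (2026). The determinant estimate in Appendix A.3 is in the spirit of Li and Yan (2025).

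**Weak error and moments.** Hurault et al. (2026) expand the weak error of the Euler scheme. Giapitzakis et al. (2026) bound the effect of score error on individual statistics in continuous time. Chen, Cheng, Niles-Weed and Weare (2024) show that low-dimensional marginals of Langevin algorithms can have nearly dimension-free bias under structural assumptions. Moment matching is a classical lower bound method in statistics (Lepski et al., 1999; Cai and Low, 2011). Projection onto valid moment sequences is used by Wu and Yang (2020).

## 7 Proof of Theorem 3.2

Let $M_s^b$ be the one-dimensional posterior mean for the prior $\nu_b$.

**Lemma 7.1.** For $0<s\le1$ and $V\sim\nu_1$,
$$\mathbb E\big|(M^1_s-M^0_s)(sV+Z_1)\big|^2\le120^2s^{2k-2}.$$

The lemma is proved in the Appendix.

*Proof of Theorem 3.2.* Put
$$n=d-1,\qquad s_*=(\epsilon/300)^{1/k},\qquad \rho=s_*\sqrt n,\qquad l=\log(d/\epsilon),\qquad \zeta=(\epsilon/d)^{100}.$$
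Let $C_0$ be a large absolute constant. We may assume $\rho\ge C_0^2\sqrt l$, since otherwise $\mathsf d\ge1$ for a suitable $C$.

**Step 1. Information density.** For $w\in\{\pm1\}^n$ and $y\in\mathbb R^n$, let
$$\imath_s(w,y)=\sum_{i=1}^n\log\big(1+\tanh(sw_iy_i)\big).$$
This is the log-density of $\mathcal N(sw,I_n)$ with respect to its average $q_s$ over uniform $w$. For every $y$,
$$\mathbb E_w\,e^{\imath_s(w,y)}=1,\qquad \mathbb E_w\,[w\,e^{\imath_s(w,y)}]=\tanh(sy), \tag{4}$$
where $\tanh$ acts coordinatewise.

The law of $\imath_s^*:=\imath_s(w,sw+Z)$ does not depend on $w$. Its mean is $nI(s)$, where $I$ is the mutual information of the binary Gaussian channel. The derivative $I'(s)$ is $s$ times the mean posterior variance (Guo et al., 2005). Thus $I$ is strictly increasing, and $cs^2\le I(s)\le s^2/2$ on $[0,1]$. Moreover, $\imath_s^*$ is $2s\sqrt n$-Lipschitz in $Z$. Gaussian concentration gives
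$$\mathbb E\,e^{\lambda(\imath_s^*-nI(s))}\le e^{2\lambda^2\rho^2}\qquad(s\le s_*,\ \lambda\in\mathbb R). \tag{5}$$

Choose an integer multiple $\Delta$ of $\log2$ in $[C_0\rho\sqrt l,\,2C_0\rho\sqrt l]$. For large $C_0$,
$$4\le\Delta\le\rho^2,\qquad e^{-\Delta/4}\le\zeta,\qquad e^{-\Delta^2/(128\rho^2)}\le\zeta,\qquad J:=\Big\lfloor\frac{nI(s_*)}{8\Delta}\Big\rfloor\ge\frac{c'\rho}{\sqrt l}.$$
Draw $r$ uniformly from $\{2\Delta,4\Delta,\dots,2J\Delta\}$. Note that $r+\Delta\le\min(nI(s_*),n/4)$. Draw $N=e^r$ independent uniform sign vectors $w^1,\dots,w^N$. Let $\omega$ be their empirical measure, with posterior mean $M_s^\omega$ and noisy law $\mu^\omega_s$.

**Step 2. Levels with $nI(s)\le r-\Delta$.** Here $s\le s_*$, and (5) gives $\mathbb P(\imath_s^*>r-\Delta/2)\le\zeta$. We use the soft covering argument of Han and Verdú (1993). We have
$$\int|M_s^\omega(y)-\tanh(sy)|\,d\mu_s^\omega=\int\Big|\frac1N\sum_{a=1}^Ne^{\imath_s(w^a,y)}\big(w^a-\tanh(sy)\big)\Big|\,dq_s.$$
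By (4), the summands are independent and centred. Split each according to whether $\imath_s\le r-\Delta/2$, and centre both parts.

The variance bound shows that the first parts contribute at most $2\sqrt n\,e^{-\Delta/4}$ in expectation. The second parts contribute at most $4\sqrt n\,\zeta$. Since the two posterior means differ by at most $2\sqrt n$,
$$\mathbb E_\omega\int|M_s^\omega(y)-\tanh(sy)|^2\,d\mu_s^\omega\le12n\zeta.$$
Call such a level *exceptional* if the integral exceeds $\sqrt\zeta$. A fixed level is exceptional with probability at most $12n\sqrt\zeta$.

**Step 3. Levels with $nI(s)\ge r+\Delta$.** Define $s_+\le s_*$ by $nI(s_+)=r+\Delta$, and let $\lambda=\Delta/(16\rho^2)\in(0,1)$. The quantity $\mathbb Ee^{-\lambda\imath_s^*}$ is the Hellinger integral between the joint law of $(w,y)$ and the product of its marginals. By data processing, it is nonincreasing in $s$. Applying (5) at $s_+$, we obtain
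$$\mathbb P(\imath_s^*<r+\Delta/2+1)\le e^{-\lambda\Delta/4+2\lambda^2\rho^2}\le\zeta\qquad(s\ge s_+).$$
For $s\ge1$, this probability is also at most $ne^{-s^2/8}$. Indeed, if $w_iZ_i\ge-s/2$ for every $i$, then $\imath_s^*\ge n(\log2-e^{-1})>n/4$.

**Step 4. The estimates.** Write $z=(z_1,y)$. The true posterior mean for $\nu_b\otimes\omega$ is $M_s=(M_s^b(z_1),M_s^\omega(y))$. Define
$$\overline M_s(z)=\big(M_s^0(z_1),\tanh(sy)\big),\qquad \chi_s(y)=\min\Big\{1,\big(\max_a\imath_s(w^a,y)-r-\Delta/2\big)_+\Big\},$$
and set
$$\widehat M_s=\begin{cases}\overline M_s&\text{if }nI(s)\le r-\Delta\text{ and }s\text{ is not exceptional},\\ \overline M_s+\chi_s(M_s-\overline M_s)&\text{if }nI(s)\ge r+\Delta,\\ M_s&\text{otherwise.}\end{cases}$$
Lemma 7.1 and Steps 2 and 3 give, for every codebook and every $s$,
$$\int|\widehat M_s-M_s|^2d\mu_s\le120^2s^{2k-2}\mathbf 1_{\{s\le s_*\}}+5d^2\sqrt\zeta\,e^{-s^2/16}.$$
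By (1), Assumption 3.1 and (3) follow.

Both $M_s$ and $\overline M_s$ are $sd$-Lipschitz, and $\chi_s$ is $2s\sqrt d$-Lipschitz. Hence $\widehat M_s$ is $5sd$-Lipschitz, which proves Remark 3.3.

**Step 5. Indistinguishability.** Run the sampler against $\overline M$. Its queries are independent of $(r,\omega)$. For both values of $b$, the true run coincides with this run unless some query satisfies one of the following conditions:

- $|nI(s)-r|<\Delta$, which has probability at most $1/J$;
- $s$ is exceptional, which has probability at most $12n\sqrt\zeta$;
- $\chi_s(y)>0$, which by (4) has probability at most $Ne^{-r-\Delta/2}\le\zeta$.

The total probability is at most $2Q/J\le\mathsf d$. Some fixed $(r,\omega)$ satisfies the same bound, which proves the first claim.

Finally, by Hahn–Banach duality, there are laws $\nu_0,\nu_1$ with matching moments up to order $k-1$ such that $\int\varphi\,d(\nu_1-\nu_0)=2\mathcal E_{k-1}(\varphi)$. The errors on the two corresponding instances sum to at least $2\mathcal E_{k-1}(\varphi)-2\|\varphi\|_\infty\mathsf d$. $\square$

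## 8 Proof of Theorem 3.4

The sampler first draws a typical point at a level slightly above $\epsilon^{1/k}$. It then reads $k$ moments from $k$ further queries. The first task is handled by the following proposition.

**Proposition 8.1.** Fix $A\ge1$ and $0<\gamma\le1/100$. Suppose that $|X|\le R$, $d\le R^A$, and
$$s^2\int|\widehat M_s-M_s|^2d\mu_s\le R^{-7.6}\qquad(0<s\le1).$$
There is a sampler with $R^{1+5\gamma}$ queries whose output law is within $o(1)$ of $\mu_1$ in total variation as $R\to\infty$, uniformly over these instances.

*Proof of Theorem 3.4.* Let $s=d^{-\beta/k+\gamma'}$ with $\gamma'>0$ small, so that $s+\epsilon s^{-k}\to0$.

If $\beta>k/2$, we can arrange $s\sqrt d\to0$. A standard Gaussian vector then has law $\mu_s$ up to $o(1)$ in total variation. Otherwise, apply Proposition 8.1 to the signal $sX$, with $R=s\sqrt d$. The hypothesis on $\beta$ says that $\beta\ge4(1/2-\beta/k)$. Hence $\epsilon\le R^{-3.8}$ for small $\gamma'$, and (1) gives the required accuracy. Taking both auxiliary exponents small gives the stated query count. We may therefore assume that we hold an exact sample $(z_1,y)\sim\mu_s$.

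Let $\nu_y$ be the law of the first coordinate of $X$ given $y$. Let $\tilde\nu_y(dv)\propto e^{-s^2v^2/2}\nu_y(dv)$, which is within $s^2$ of $\nu_y$ in total variation. Denote its cumulant generating function by $\psi$ and its cumulants by $\kappa_j$. For $|u|\le1$,
$$\big(M_s(u,y)\big)_1=\psi'(su)=\sum_{j=1}^k\frac{\kappa_j(su)^{j-1}}{(j-1)!}+O_k(s^k).$$

Query the points $(U-i/k,y)$ for $1\le i\le k$, with $U$ uniform on $[0,1]$. Under $\mu_s$, the density of $z_1$ given $y$ is bounded below on $[-1,1]$ by an absolute constant. Each answer therefore has mean absolute error $O(\epsilon/s)$. Polynomial interpolation gives estimates with
$$\mathbb E|\hat\kappa_j-\kappa_j|\le C_k(s+\epsilon s^{-k})=o(1),\qquad j\le k.$$

Choose a law $\hat\nu$ on $[-1,1]$ whose first $k$ cumulants are nearest to $(\hat\kappa_j)$. Moments are polynomials in cumulants, so the first $k$ moments of $\hat\nu$ and $\nu_y$ differ by $o(1)$ in mean. The average of $\nu_y$ is the first marginal of $m_0$. Returning a draw from $\hat\nu$ proves claim 1.

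For claim 2, let $P$ attain $\mathcal E_k(\varphi)$. Project $\int P\,d\hat\nu$ onto the interval $\varphi([-1,1])$, and return a point at which $\varphi$ takes this value. The value differs from $\int\varphi\,d\nu_y$ by at most $\mathcal E_k(\varphi)+o(1)$ in mean. $\square$

*Proof of Corollaries 3.5 and 3.6.* Corollary 3.5 combines the two theorems.

For Corollary 3.6, put $k^*=2\beta/(1-2\alpha)>4$. For the lower bound, use Theorem 3.2 with the least integer $k>k^*$ and $\varphi(x)=(\pi k)^{-2}\cos(\pi kx)$. For the upper bound, use claim 1 of Theorem 3.4 with the largest integer $k<k^*$. The best approximating polynomials have coefficients bounded in terms of $k$, so the error is at most $2\mathcal E_k(\varphi)+o(1)$ uniformly in $\varphi$. Jackson's theorem gives $\mathcal E_k(\varphi)\le C\|\varphi''\|_\infty/k^2$. $\square$

It remains to prove Proposition 8.1. Put
$$\ell=\lceil\log^2R\rceil,\qquad \Lambda_s(z)=R+\|\nabla M_s(z)\|_F\in[R,2R^2].$$
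By (2) and the Cauchy–Schwarz inequality,
$$\int_0^1\!\!\int\Lambda_s\,d\mu_s\,ds\le2R. \tag{6}$$

A quantity is *negligible* if it is smaller than every power of $1/R$, uniformly in the data and the times involved. It remains negligible after multiplication by a polynomial in $R$ and $d$. We write *w.o.p.* (with overwhelming probability) when the failure probability is negligible.

**Lemma 8.2.** Let $z\sim\mu_s$, let $\xi$ be an independent standard Gaussian vector, and let $R^{-4}\le\tau\le R^{-2.1}$. W.o.p., every point $q=\sqrt{1-\tau^2}\,z+\tau\xi+v$ with $|v|\le\tau$ satisfies
$$\Lambda_s(q)=\Lambda_s(z)+o(R),\qquad M_s(q)=M_s(z)+\nabla M_s(z)(\tau\xi+v)+o(\tau R),$$
and $|M_s(q)-M_s(z)|\le2\ell\tau\Lambda_s(z)$.

**Lemma 8.3.** Fix $p\ge1$. Let $(z_t)$ be the probability flow started from $z_s\sim\mu_s$, and write $\Lambda_t=\Lambda_t(z_t)$. W.o.p., for every $t\in(s,\min(2s,1)]$ with $(t-s)\Lambda_s\le\ell^{-2}$,
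$$\Lambda_t\le4\Lambda_s,\qquad\Big|\frac{d^p}{dt^p}M_t(z_t)\Big|\le C_pR\Big(\frac{\ell}{t-s}\Big)^p.$$

Both lemmas are proved in the Appendix. In Lemma 8.3 and from now on, all times are values of the parameter $s$.

*Proof of Proposition 8.1.* Set
$$\theta=R^{-\gamma},\qquad p=\lceil5/\gamma\rceil,\qquad h_0=\theta/R,\qquad \tau_1=R^{-2.1},\qquad \tau_2=R^{-3.2},$$
and let $\mathsf N_i(z)=\mathcal N(\sqrt{1-\tau_i^2}\,z,\tau_i^2I)$. The *step sizes* are the $O(\log R)$ numbers $2^{-j}h_0\ge\theta^3R^{-2}$ with $j\ge0$. Let $h_*$ be the smallest.

Draw $s_0$ uniformly from $[h_0,2h_0]$. The *grid* is $s_0+h_*\mathbb N$, stopped at the last point of $s_0+h_0\mathbb N$ in $[0,1]$. For a grid time $s$, let $h(s)$ be the largest step size that divides $s-s_0$.

**Step 1. The sampler.** Start at $s_0$ from a standard Gaussian vector. At each visited time $s$, with state $\hat z$, perform two operations.

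*Test.* Draw $z'\sim\mathsf N_1(\hat z)$ and independent $q_1,\dots,q_\ell\sim\mathsf N_2(z')$. Set
$$\widehat\Lambda_s=10R+\frac2{\tau_2}\max_{i,j}|\widehat M_s(q_i)-\widehat M_s(q_j)|.$$
If $h(s)\widehat\Lambda_s\ge\theta$, *refresh* the state: replace $\hat z$ by a draw from $\mathsf N_1(z')$. This always happens at the first and last grid times. At the last grid time, return the refreshed state.

*Move.* Let $h\le h(s)$ be the largest step size with $h\widehat\Lambda_s\le\theta^2$. Use the nodes
$$t_i=s+h(1+\theta)^{i-I},\qquad 0\le i\le I:=\lceil20\theta^{-1}\log R\rceil.$$
At each node, evaluate $\widehat M_{t_i}$ at a draw from $\mathsf N_2(\hat z)$. Keep $\hat z$ constant until $t_{p-1}$. After that, advance to the next node by integrating the polynomial that interpolates the last $p$ answers. Then visit $s+h$.

Abort if no step size is admissible, or after $\theta^{-3}R$ visits. Each visit uses at most $\theta^{-2}$ queries, which gives the stated budget.

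**Step 2. A reference chain.** Let $K_s(z,\cdot)$ be the law of
$$sX'+\sqrt{1-\tau_1^2}\,(z-sX')+\tau_1\xi,\qquad X'\sim\pi_{s,z}.$$
This kernel is reversible for $\mu_s$, and is within $\tau_1R$ of $\mathsf N_1(z)$ in total variation.

The reference chain starts from $\mu_{s_0}$. It performs the test at *every* grid time, with $K_s$ in place of $\mathsf N_1$, and follows the exact flow in between. Given $z'$, both the old state and the refreshed state have law $K_s(z',\cdot)$, and the decision is conditionally independent of them. The reference chain therefore has law exactly $\mu_s$ at each time $s$.

Couple the initial states maximally. At each visit, couple the draws of $z'$ and of the refreshed state maximally, and use the same $q_i$. While the coupling succeeds, the two states agree after every refresh. We shall prove inductively that the states of the two processes satisfy
$$|\hat z-z|\le\tau_2/\ell. \tag{7}$$

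**Step 3. Accuracy of the answers.** Call a query $(t,q)$ *bad* if $|\widehat M_t(q)-M_t(q)|>\tau_2R$. If $z\sim\mu_t$, a draw from $\mathsf N_2(z)$ is within $\tau_2^2R$ of $\mu_t$ in total variation. By Markov's inequality, it is bad with probability at most
$$t^{-2}R^{-3.2}+R^{-5.4}.$$
This applies to all tests of the reference chain.

At a node where (7) holds, the density of $\mathsf N_2(\hat z)$ relative to $\mathsf N_2(z)$ is at most $e^2$ outside a set of negligible probability. The same bound therefore holds, up to a constant, for the event that this node is used, (7) holds, and its query is bad.

Counting all possible step sizes, at most $\theta^{-2}$ potential queries are attached to each grid time. There are $O(\theta^{-3}R^2)$ grid times, and $\sum_ss^{-2}=O(\theta^{-4}R^3)$. The total probability of a bad query is thus $O(\theta^{-6}R^{-0.2})=o(1)$.

Exclude this event. Also exclude the failure of Lemma 8.2 or 8.3 at any grid time or potential node.

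By the Paley–Zygmund inequality, $|G(\xi-\xi')|\ge\|G\|_F$ with probability at least $1/12$ for any matrix $G$ and independent standard Gaussian vectors $\xi,\xi'$. Apply this to $\lfloor\ell/2\rfloor$ disjoint pairs in each test. Together with Lemma 8.2, it shows that w.o.p.
$$\Lambda_s\le\widehat\Lambda_s\le C\ell\Lambda_s \tag{8}$$
at all grid times. Here $\Lambda_s$ may be evaluated at the reference state before or after the test. In particular, $h_*$ is always admissible.

**Step 4. Tracking.** During a move, $h\Lambda_s\le\theta^2$, so Lemma 8.3 applies. At each interior grid time $u$ we have $h(u)<h$, and (8) gives $h(u)\widehat\Lambda_u\le C\ell\theta^2<\theta$. The sampler therefore misses no refresh of the reference chain.

While (7) holds, each answer at a node differs from the exact velocity by at most $C\ell\tau_2\Lambda_s$. Any $p+1$ consecutive nodes have comparable spacings, so extrapolation multiplies these errors by at most $C_p$. By Lemma 8.3, the interpolation error of the exact velocity is at most $C_pR(\theta\ell)^p\le\tau_2$. Waiting until $t_{p-1}$ costs at most $2hR^{-9}$. A move therefore adds at most $C_p\ell\tau_2h\Lambda_s$ to the error.

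Consider the moves since the last refresh. The first has $h\Lambda_s\le\theta^2$. The others fill a union of $O(\log R)$ maximal dyadic grid intervals $[u,u+h']$, with each move contained in one of them. Since $h'\le h(u)$ and there is no refresh at $u$, we have $h'\Lambda_u<\theta$. Lemma 8.3 gives $\Lambda\le4\theta/h'$ on this interval. Hence $\sum h\Lambda_s\le C\theta\log R$, and the accumulated error is at most
$$C_p\ell\tau_2\theta\log R<\tau_2/\ell.$$
This closes the induction for (7).

The coupling fails at a given visit with probability at most $2\tau_1R+\tau_2/\tau_1=3R^{-1.1}$. The sum over $\theta^{-3}R$ visits is $o(1)$.

**Step 5. Number of visits.** If $h(s)\widehat\Lambda_s\le\theta^2$, the move has length $h=h(s)<h_0$, and $h(s+h)\ge2h(s)$. This can happen only $O(\log R)$ times in a row. At every other visit, (8) gives $h(s)\Lambda_s\ge\theta^2/(C\ell)$.

Averaging over $s_0$ separately for each step size and using (6), we obtain
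$$\mathbb E\sum_{s\in\text{grid}}h(s)\Lambda_s\le CR\log R.$$
By Markov's inequality, the limit of $\theta^{-3}R$ visits is reached with probability $o(1)$.

Finally, $\mathrm{TV}(\mu_s,\mu_t)\le R|t-s|$. Replacing $\mu_{s_0}$ by the Gaussian law, and the terminal law by $\mu_1$, costs at most $3\theta$. $\square$

## 9 Conclusion

Smooth test functions remove the dimension from the statistical error of a diffusion model, but not from its cost. For one coordinate, the cost is $\sqrt d\,\epsilon^{1/k}$ up to subpolynomial factors, with a floor of one query, where $k$ is the approximate degree of the test function. No choice of scheduler or integrator improves this exponent.

For $\beta<2k/(k+4)$ we have proved only the lower bound, and we do not know whether it is attained. We also do not know the optimal rate in Proposition 4.1.

## A Appendix

We write $\pi[f]=\int f\,d\pi$. We repeatedly use the following consequence of Markov's inequality: if a nonnegative variable has negligible mean, then its conditional mean given $z$ is negligible w.o.p.

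### A.1 Proof of Lemma 7.1

Let $f_b(z)=\int e^{svz-s^2v^2/2}\nu_b(dv)$ and $u=f_1-f_0$. As entire functions of $s$, both $u$ and $u'=\partial_zu$ vanish to order at least $k$ at zero. On $|s|=1$ they are bounded by $2e^{|z|+1/2}$. The Schwarz lemma gives $|u|,|u'|\le2s^ke^{|z|+1/2}$ for $0<s\le1$.

Moreover,
$$s(M_s^1-M_s^0)=\frac{u'-uf_0'/f_0}{f_1},\qquad|f_0'/f_0|\le1,\qquad f_1\ge e^{-|z|-1/2}.$$
Integrating the square against $f_1$ times the Gaussian density gives at most
$$16s^{2k}\,\mathbb Ee^{3|Z_1|+3/2}\le32e^6s^{2k}\le120^2s^{2k}.\qquad\square$$

### A.2 Proof of Lemma 8.2

Write $\pi=\pi_{s,z}$. Then $\pi_{s,q}\propto e^f\pi$, where $f(x)=s\langle x,q-z\rangle$ and
$$|f(x)|\le\bar f(x):=\tau|\langle x,\xi\rangle|+\tau^2|\langle x,z\rangle|+\tau R.$$
Since $\langle X,z\rangle=s|X|^2+\langle X,Z\rangle$, Gaussian tail bounds show that, w.o.p., $\pi[e^{\bar f}\mathbf 1_{\{\bar f>\ell\tau R\}}]$ is negligible and $\pi[|\langle\cdot,z\rangle|]\le2R^2$.

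It follows that $\mathrm{TV}(\pi_{s,q},\pi)\le C\ell\tau R$. The two covariances thus differ by at most $C\ell\tau R^3=o(R)$ in Frobenius norm.

Expanding $e^f$ gives
$$M_s(q)-M_s(z)=\operatorname{Cov}_\pi(X,f)+O(\ell^2\tau^2R^3).$$
The part of $f$ coming from $(\sqrt{1-\tau^2}-1)z$ contributes $O(\tau^2R^3)$. Both errors are $o(\tau R)$, which proves the expansion. The last claim follows because $|\nabla M_s(z)\xi|\le\ell\|\nabla M_s(z)\|_F$ w.o.p. $\square$

### A.3 Proof of Lemma 8.3

For $\pi=\pi_{s,z}$ with mean $M$, define
$$a(x)=\langle x,z-sx\rangle,\qquad b(x)=s\langle x-M,M\rangle,\qquad D(x)=s\,\pi\big[\,\big|\langle x,\cdot\rangle-|M|^2\big|\,\big].$$
Along the flow, the logarithmic derivative of the posterior weight of $x$ is
$$H(x)=a(x)-\pi[a]+b(x).$$
Note that $\pi[H]=0$ and $|b|\le D$.

**Step 1. A one-sided inequality.** We claim that, for $z=sX+Z$, w.o.p.
$$H(X)+\tfrac15D(X)\le C\ell\Lambda_s(z). \tag{9}$$
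Since $a(X)=\langle X,Z\rangle$, we have $|a(X)|+\pi[|a|]\le3\ell R$ w.o.p.

Condition on $X=x$ and fix an integer $j$ with $|j|\le R^2+1$. Double the prior weight of the half-space $E=\{x':\langle x,x'\rangle>j\}$. Let $F(Z)$ be the resulting posterior mean at $sx+Z$. The new posterior is at most $2\pi$, so $0\preceq\nabla F\preceq2s\Sigma_s$.

For $\lambda>0$, the map $Z\mapsto Z+\lambda F(Z)$ is a diffeomorphism. Changing variables gives
$$\mathbb E\Big[e^{-\lambda\langle Z,F\rangle-\lambda^2|F|^2/2}\det(I+\lambda\nabla F)\Big]=1.$$
Use $\log(1+u)\ge u-u^2/2$ for $u\ge0$, and Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\operatorname{tr}\nabla F-\langle Z,F\rangle\le\frac\ell\lambda+\frac\lambda2\big(R^2+\|\nabla F\|_F^2\big).$$

Take a union bound over $j$ and over dyadic $\lambda\in[R^{-3},1]$. Then choose $\lambda$ within a factor two of $1/\Lambda_s$. The left side equals $s\langle x-F,F\rangle$ minus the mean of $a$ under the new posterior. Thus, w.o.p., for all $j$,
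$$s\langle x-F,F\rangle\le C\ell\Lambda_s. \tag{10}$$

For $j\ge R^2$ we have $F=M$, so $b(X)\le C\ell\Lambda_s$ w.o.p. Consequently $\pi[b_+]\le C\ell\Lambda_s$ w.o.p.

Now take $j=\lfloor\langle x,M\rangle\rfloor$, and put $\kappa(x)=s\,\pi[|\langle x,\cdot-M\rangle|]$. The vector
$$v=F-M=\frac{\pi[(\cdot-M)\mathbf 1_E]}{1+\pi(E)}$$
satisfies
$$s\langle x,v\rangle\ge\kappa(x)/4-1,\qquad s\langle M,v\rangle\le\pi[b_+],\qquad s|v|^2\le\Lambda_s.$$
The left side of (10) equals $b(x)+s\langle x,v\rangle-2s\langle M,v\rangle-s|v|^2$. Therefore $b+\kappa/4\le B_0:=C\ell\Lambda_s$ at $x$. It follows that $D\le\kappa+|b|\le6B_0-5b$, which proves (9).

**Step 2. Posterior weights grow slowly.** Index the preceding quantities by the time $u$ along the trajectory, and set
$$e_u=\big(H_u+D_u/5-C\ell\Lambda_u\big)_+.$$
Since $z_u\sim\mu_u$, Step 1 and Fubini's theorem show that w.o.p. $\int_s^1\pi_u[e_u]\,du$ is negligible. Also w.o.p., $\pi_s(|a_s|>\ell R)$ is negligible and $\sup_u|z_u|$ is polynomially bounded. We work on this event.

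For every Borel set $E$,
$$\frac d{du}\pi_u(E)\le C\ell\Lambda_u\pi_u(E)+\pi_u[e_u].$$
Let $t$ be as in the lemma. As long as $\Lambda\le5\Lambda_s$, Grönwall's inequality gives
$$\pi_{u'}\le2\pi_u+(\text{a measure of negligible mass}),\qquad s\le u\le u'\le t. \tag{11}$$
Hence $\Sigma_{u'}\preceq2\Sigma_s$ up to a negligible error. Since $u'\le2s$, this gives $\Lambda_{u'}\le4\Lambda_s$. By continuity, this bound and (11) hold on all of $[s,t]$.

**Step 3. Points with large $D$ lose their weight.** Apply (11) to $\pi_t$ and to $\pi_t\otimes\pi_t$. Up to a negligible error,
$$D_t(x)\le4D_u(x)+8\pi_u[D_u],\qquad s\le u\le t.$$
Integrate in $u$, using $D_u\le5(-H_u+C\ell\Lambda_u+e_u)$ and $\pi_u[H_u]=0$. We obtain
$$(t-s)D_t(x)\le20\log\frac{d\pi_s}{d\pi_t}(x)+20\int_s^te_u(x)\,du+1.$$
The logarithm exceeds $\ell$ on a set of $\pi_t$-mass at most $e^{-\ell}$. By (11), the integral has negligible $\pi_t$-mean.

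Next, $|\partial_ua_u|\le2R^2$ and $t-s\le1/R$. So (11) also gives $|a_t|\le2\ell R$ outside a set of negligible $\pi_t$-mass. Consequently, there is a set $\mathcal G$, whose complement has negligible $\pi_t$-mass, on which
$$|H_t|+D_t\le B:=\frac{C\ell}{t-s}.$$
Note that $B\ge R$.

**Step 4. Derivatives.** Let $w_j=(\partial_t^j\pi_t)/\pi_t$ and $M^{(j)}=\frac{d^j}{dt^j}M_t(z_t)$. Then $w_1=H_t$. For $j\ge1$, we have $\pi_t[w_j]=0$ and $M^{(j)}=\int x\,w_j\,d\pi_t$. Each $w_j$ is polynomially bounded on the support of the data.

We prove by induction that $|w_j|\le C_jB^j$ on $\mathcal G$. This implies $|M^{(j)}|\le C_jRB^j$, which is the desired estimate.

For $j\ge2$, the $j$-th derivative of the log-posterior is
$$t\langle x,M^{(j-1)}\rangle+j\langle x,M^{(j-2)}\rangle-\mathbf 1_{\{j=2\}}|x|^2+c_j,$$
where $c_j$ does not depend on $x$. Since $w_{j-1}$ is centred, the first term equals
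$$t\,\pi_t\big[w_{j-1}\,(\langle x,\cdot\rangle-|M^{(0)}|^2)\big].$$
On $\mathcal G$, its absolute value is at most $CB^{j-1}D_t(x)+1\le CB^j$. The next two terms are $O(R^2B^{j-2})=O(B^j)$.

Finally, $w_j$ differs from this logarithmic derivative by a polynomial of weight $j$ in $w_1,\dots,w_{j-1}$. Thus $w_j=c_j+O(B^j)$ on $\mathcal G$. The identity $\pi_t[w_j]=0$ forces $c_j=O(B^j)$, which completes the induction. $\square$
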